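# Wave Packets for Minimax Learning of Wave Operators from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many noisy input–output pairs are needed to learn the solution operator of a wave equation in dimension $d\ge2$. The medium is an unknown scalar coefficient with $s\ge d+5$ bounded derivatives. Outputs are observed in white noise, and error is measured in the operator norm. We present two learning schemes. The first sends high-frequency wave packets along the rays of the current estimate and reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-2-d/s})$ pairs. The second uses only smooth inputs and needs $\tilde O(\varepsilon^{-2-(d+1)/s})$ pairs. We prove that no adaptive learner improves either exponent. Training inputs drawn from a fixed smooth Gaussian process are therefore polynomially suboptimal. We also show that the operator is polynomially cheaper to learn than its coefficient is to estimate in the uniform norm.

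## 1 Introduction

Surrogate models for partial differential equations (PDEs) are trained on pairs of forcing terms and responses. Each pair costs an experiment or a simulation, so it matters how many are needed. Boullé and Townsend (2023) gave a polynomial bound for elliptic equations, and Boullé et al. (2022) gave one for parabolic equations. Boullé, Halikias and Townsend (2023) and Schäfer and Owhadi (2024) obtained polylogarithmic bounds in the elliptic case. The former paper closes by naming wave equations as an open challenge and noisy data as a further goal. Wang and Townsend (2023) then treated hyperbolic equations in one space dimension with time-dependent $C^1$ coefficients, using roughly $\varepsilon^{-7}$ noise-free pairs. With noise, rates are known for operators that are diagonal in a known basis (de Hoop et al., 2023) and for pseudo-differential operators (Chen and Sanz-Alonso, 2026).

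Wave operators belong to neither class, because they carry singularities along rays that depend on the unknown medium. We know of no earlier minimax rate for them. The theory of inverse problems offers relevant tools: the reduction of wave data to ray transforms (Stefanov and Uhlmann, 2005), statistical inversion of those transforms (Monard et al., 2019), and inversion from low to high frequency (Bunks et al., 1995). These tools target the coefficient. As we show, estimating the coefficient uniformly and then invoking Lipschitz stability cannot give the optimal rate for the operator.

**Contributions.** At any fixed noise level, we prove that the minimax number of pairs is

$$
\tilde\Theta(\varepsilon^{-2-d/s})\ \text{ for inputs bounded in }L^2,\qquad
\tilde\Theta(\varepsilon^{-2-(d+1)/s})\ \text{ for smooth inputs}
$$

(Theorems 8 and 10). Both exponents are below 3 in every dimension. A wave packet returns a noisy integral of the coefficient along a ray, and inverting these integrals loses half a derivative. We show that propagation through the estimated medium averages the estimation noise and recovers this loss. The lower bound hides a thin tube in a uniform medium. Our model is periodic, with a smooth time-independent coefficient and $d\ge2$, so it does not contain that of Wang and Townsend.

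## 2 Background for wave operator learning

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized measure, and let $\Omega=\mathbb T^d\times(0,1)$. The model is

$$
P_au:=\partial_t^2u+L_au=f\ \text{ in }\Omega,\qquad L_a=-\operatorname{div}(a\nabla\,\cdot\,),\qquad u=\partial_tu=0\ \text{ at }t=0. \tag{1}
$$

Its solution operator is $S_a:f\mapsto u$, acting on $L^2(\Omega)$. Fix $d\ge2$, an integer $s\ge d+5$ and $M\ge2$. The coefficient belongs to

$$
\mathcal A=\{a\in W^{s,\infty}(\mathbb T^d):\ a\ge1/M,\ \|a\|_{C^s}\le M\},
\qquad \|a\|_{C^k}=\max_{|\alpha|\le k}\|\partial^\alpha a\|_\infty .
$$

Unmarked norms are $L^2$ norms or operator norms. We write $e_k=e^{ik\cdot x}$, $g_k$ for Fourier coefficients, and $\langle z\rangle=(1+|z|^2)^{1/2}$. Constants, including those in $\lesssim$ and in the word "small", depend only on $d,s,M$.

For any measurable $a$ with $1/(2M)\le a\le 2M$, put $\Lambda=L_a^{1/2}$ and $W_a(t)=\sin(t\Lambda)/\Lambda$. Then $S_af(t)=\int_0^tW_a(t-\tau)f(\tau)\,d\tau$. The domain of $\Lambda$ is $H^1$, so $W_a(t)$ maps $L^2\to H^1$ and $H^{-1}\to L^2$ boundedly. This gives the energy estimates

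$$
\sup_t\|S_af(t)\|_{H^1}\lesssim\|f\|,\qquad \sup_t\|S_af(t)\|\lesssim\|f\|_{L^2_tH^{-1}_x}. \tag{2}
$$

Subtracting the equations for two such coefficients gives

$$
S_b-S_a=S_aL_{a-b}S_b,\qquad \|S_a-S_b\|\lesssim\|a-b\|_\infty. \tag{3}
$$

Now let $a,b\in\mathcal A$ and $\delta=a-b$, and let $u,w\in C^2(\Omega)$ vanish near $t=0$ and $t=1$. We have $u-S_aP_bu=S_aL_\delta u$, $P_bw=P_aw-L_\delta w$ and $S_a^*P_aw=w$. By (2),

$$
\big|\langle u-S_aP_bu,\,P_bw\rangle-\langle\delta\nabla u,\nabla w\rangle\big|
\lesssim\|\delta\|_\infty\|L_\delta u\|\,\|\nabla w\|. \tag{4}
$$

A learner chooses real inputs $f_1,\dots,f_n$, possibly adaptively and at random, and observes

$$
Y_i=S_af_i+\sigma Z_i .
$$

Here $\sigma>0$ is known and the $Z_i$ are independent Gaussian white noises on $\Omega$. A complex input of norm $O(1)$ is simulated by querying its rescaled real and imaginary parts, which multiplies $\sigma$ by a constant.

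**Definition 1.** For $r\ge0$, $N_r(\varepsilon)$ is the least $n$ for which some learner, for every $a\in\mathcal A$, obeys $\mathbb E\|f_i\|^2_{L^2_tH^r_x}\le1$ for all $i$ and returns $\hat S$ with $\|\hat S-S_a\|\le\varepsilon$ with probability at least $2/3$.

The mean-square constraint admits Gaussian process inputs. Our own schemes satisfy the constraint surely. We will use the following concentration result.

**Theorem 2 (Tropp, 2012, Theorem 1.5).** *Let $B$ be a finite sum of fixed $m_1\times m_2$ matrices with independent standard normal coefficients, and let $v=\max(\|\mathbb EBB^*\|,\|\mathbb EB^*B\|)$. Then $\mathbb P(\|B\|\ge t)\le(m_1+m_2)e^{-t^2/(2v)}$.*

## 3 Wave packets for approximating the coefficient

In this section a rough estimate $b\in\mathcal A$ is given, and we estimate $\delta=a-b$. Put $c=\sqrt b$. The ray from $x_0\in\mathbb T^d$ in direction $\theta\in\mathbb S^{d-1}$ solves

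$$
\dot x=c^2p,\qquad \dot p=-\nabla c/c,\qquad x(0)=x_0,\quad p(0)=\theta/c(x_0).
$$

Along it, $c|p|=1$. These rays are the unit-speed geodesics of $c^{-2}|dx|^2$, so their flow preserves the Liouville measure $c^{-d}dx\,d\theta$.

The first lemma turns one query into an integral along a ray. It uses frozen wave packets, as in the parametrix of Smith (1998).

**Lemma 3.** *Fix a ray, a frequency $\omega\ge1$ and a real $\alpha\in C^2_c(-\frac12,\frac12)$ with $\|\alpha\|_{C^2}\lesssim1$. There is a function $u$ with $\|P_bu\|\lesssim1$ and $S_bP_bu=u$ such that, for every $a\in\mathcal A$,*

$$
\Big|\langle u-S_aP_bu,P_bu\rangle-\int\alpha(t)^2\,\frac{\delta}{b}(x(t))\,dt\Big|
\lesssim\frac{\|\delta\|_{C^2}}{\omega}+\omega\|\delta\|_\infty^2+\|\delta\|_\infty\|\delta\|_{C^1}. \tag{5}
$$

**Proof.** Let $A(z)=\omega^{d/4}A_0(\sqrt\omega z)$, where $A_0$ is real, even, smooth, supported in the unit ball and normalized so that $\|A\|=1$. With $z=y-x(t)$, define

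$$
u(y,\tfrac12+t)=\omega^{-1}Be^{i\omega\Phi},\qquad B=\alpha(t)A(z),\qquad \Phi=p(t)\cdot z .
$$

Differentiation gives

$$
e^{-i\omega\Phi}P_bu=\omega\big(b|p|^2-\Phi_t^2\big)B+2i\big(\Phi_tB_t-b\,p\cdot\nabla B\big)+i(P_b\Phi)B+\omega^{-1}P_bB .
$$

The ray equations give $\Phi_t=\dot p\cdot z-1=-c(y)/c(x(t))+O(|z|^2)$. Hence $b(y)|p|^2-\Phi_t^2=O(|z|^2)$. Also,

$$
\Phi_tB_t-b\,p\cdot\nabla B=\Phi_t\alpha'A-\alpha\,(\Phi_t\dot x+b(y)p)\cdot\nabla A,
\qquad \Phi_t\dot x+b(y)p=O(|z|).
$$

On the support, $|z|\le\omega^{-1/2}$ and $P_b\Phi$ is bounded. Each derivative of $A$ costs a factor $\sqrt\omega$. All four terms are therefore $O(1)$ in $L^2$.

Next, $|\nabla u|^2=\alpha^2(|p|^2A^2+\omega^{-2}|\nabla A|^2)$ with $|p|^2=1/b(x(t))$. Since $A^2$ is even, Taylor's formula shows that $\langle\delta\nabla u,\nabla u\rangle$ equals the integral in (5) up to $O(\|\delta\|_{C^2}/\omega)$. Finally, $\|\nabla u\|\lesssim1$ and $\|L_\delta u\|\lesssim\omega\|\delta\|_\infty+\|\delta\|_{C^1}$. Apply (4) with $w=u$. ∎

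We next choose the rays. Take an even $\chi\in C_c^\infty(-t_0,t_0)$ with $\int\chi^2=1$. Take finitely many smooth functions $\psi_j$, supported in balls of radius $\rho$, with $\sum_j\psi_j^2=1$. For $\gamma=(j,x_0,\theta)$, define

$$
X\delta(\gamma)=\int\chi(t)^2\,\psi_j(x(t))^2\,\frac\delta b(x(t))\,dt .
$$

Let $\mu$ be the probability measure under which $j$ is uniform and $(x_0,\theta)$ independently follows the normalized Liouville measure. The normal operator of a ray transform is elliptic of order $-1$ (Stefanov and Uhlmann, 2004). We prove the uniform local version that we need.

**Lemma 4.** *If $t_0$ and then $\rho$ are fixed small enough, $\|\delta\|_{H^{-1/2}}\lesssim\|X\delta\|_{L^2(\mu)}$ for all $b\in\mathcal A$ and all real continuous $\delta$.*

**Proof.** Multiplication by a bounded Lipschitz function is bounded on $H^{-1/2}$. It therefore suffices to bound $F=\psi_j^2\delta/b$, which we regard as a function on $\mathbb R^d$. Put $\kappa=\chi^2*\chi^2$. Invariance and reversibility of the flow give

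$$
I:=\iint\Big(\int\chi^2F(x(t))\,dt\Big)^2\frac{dx_0\,d\theta}{c(x_0)^d}
=2\iint\!\int_0^\infty\kappa(t)F(x_0)F(x(t))\,dt\,\frac{dx_0\,d\theta}{c(x_0)^d}.
$$

Here $x(t)=\exp_{x_0}(tc(x_0)\theta)$. For small $t_0$, the map $v\mapsto\exp_x v$ has an inverse $V(x,y)$ on the relevant range, with uniformly bounded $C^2$ norm. Changing variables,

$$
I=\iint\frac{k(x,y)F(x)F(y)}{|x-y|^{d-1}}\,dx\,dy,\qquad
k=\frac{2\kappa(|V|/c(x))\,|\det D_yV|}{c(x)^{d+1}}\Big(\frac{|x-y|}{|V|}\Big)^{d-1}.
$$

Write $V=(\mathrm{Id}+H(x,y))(y-x)$, where $H$ is Lipschitz and $H(x,x)=0$. With $e=(y-x)/|y-x|$, we have $|V|^2/|x-y|^2=1+2e\cdot He+|He|^2$. This has bounded gradient, because $|H|\lesssim|x-y|$ and $|\nabla e|\lesssim|x-y|^{-1}$. So $k$ is Lipschitz near the diagonal, and $m(x)^2:=k(x,x)=2\kappa(0)c(x)^{-d-1}$.

Put $G=mF$. Let $\vartheta$ equal 1 on the ball supporting $\psi_j$ and vanish outside its double, with $|\nabla\vartheta|\lesssim1/\rho$. Then

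$$
I=\iint\frac{G(x)G(y)}{|x-y|^{d-1}}\,dx\,dy+\langle TG,G\rangle,\qquad
T(x,y)=\frac{\vartheta(x)\vartheta(y)}{|x-y|^{d-1}}\Big(\frac{k(x,y)}{m(x)m(y)}-1\Big).
$$

Since $d\ge2$, the first term is a positive multiple of $\int|\hat G(\xi)|^2|\xi|^{-1}d\xi\gtrsim\|G\|_{H^{-1/2}}^2$.

The kernel $T$ is $O(|x-y|^{2-d})$, its gradient is $O(|x-y|^{1-d})$, and it vanishes for $|x-y|>4\rho$. These bounds are uniform in $\rho$. By Schur's test, $T$ and $T^*$ map $L^2\to H^1$ with norm $O(\rho)$. Duality and interpolation give $|\langle TG,G\rangle|\lesssim\rho\|G\|^2_{H^{-1/2}}$. For small $\rho$, we obtain $I\gtrsim\|F\|^2_{H^{-1/2}}$. Sum over $j$. ∎

Let $V_h$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le1/h$, and let $\Pi$ be the orthogonal projection onto it. The two schemes produce estimates of the same form.

**Lemma 5.** *Let $h$ be small and $\|\delta\|_\infty\le(2h)^{s-2/3}$. Use either*

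1. *$C(1+\sigma^2)h^{-2s-d}$ inputs with $\|f_i\|\le1$, or*
2. *$C(1+\sigma^2)h^{-2s-d-1}$ inputs with $\|f_i\|_{L^2_tH^{s-1}_x}\le1$.*

*Then one can form an estimate $\hat\delta=\Pi\delta+\beta+\zeta$ with $\beta,\zeta\in V_h$ as follows. With probability $1-O(h)$ over the choice of inputs, $\|\beta\|\lesssim h^{s+d/2}$ and, given that choice, $\zeta$ is centered Gaussian with*

$$
\operatorname{Cov}\zeta\preceq Ch^{2s+d-1}\,\mathrm{Id}. \tag{6}
$$

**Proof.** Interpolation with $\|\delta\|_{C^s}\le2M$ gives $\|\delta\|_{C^k}\lesssim h^{s-2/3-k}$ for $k\le2$.

*Wave packets.* Apply Lemma 3 with $\alpha(t)=\chi(t)\psi_j(x(t))$ and $\omega=h^{-s/2-2/3}$. The right side of (5) is $O(h^{3s/2-2})$, which is $O(h^{s+(d+1)/2})$ because $s\ge d+5$. If $Y$ is the response to $P_bu$, then

$$
y:=\operatorname{Re}\langle u-Y,P_bu\rangle=X\delta(\gamma)+O(h^{s+(d+1)/2})+g, \tag{7}
$$

where $g$ is centered Gaussian with variance $O(\sigma^2)$.

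By Lemma 4 and the Riesz representation theorem, there is a linear map $K:V_h\to L^2(\mu)$, depending only on $b$ and $h$, such that

$$
\langle X\delta,K\psi\rangle_\mu=\langle\delta,\psi\rangle\ \text{ for all }\delta,\qquad
\|K\psi\|\lesssim\|\psi\|_{H^{1/2}}\lesssim h^{-1/2}\|\psi\|.
$$

For an orthonormal basis $(\phi_l)$ of $V_h$, put $\mathbf k(\gamma)=\sum_l(K\phi_l)(\gamma)\phi_l$. Then

$$
\int X\delta\;\mathbf k\,d\mu=\Pi\delta,\qquad
\int\mathbf k\otimes\mathbf k\,d\mu\preceq Ch^{-1}\mathrm{Id},\qquad
q:=\int\|\mathbf k\|^2d\mu\lesssim h^{-d-1}.
$$

Draw $n=\lceil(1+\sigma^2)h^{-2s-d}\rceil$ independent rays $\gamma_i$ with $\mu$-density $\pi=(1+\|\mathbf k\|^2/q)/2$. Set

$$
z_i=\frac{\mathbf k(\gamma_i)}{\pi(\gamma_i)},\qquad
\hat\delta=\frac1n\sum_iy_iz_i,\qquad
\Sigma=\frac1n\sum_iz_i\otimes z_i .
$$

We have $\|z_i\|^2\le q$ and $\|\mathbb E\Sigma\|\lesssim h^{-1}$. Moreover,

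$$
\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\rm HS}^2\le\frac{q^2}n,\qquad
\mathbb E\Big\|\frac1n\sum_iX\delta(\gamma_i)z_i-\Pi\delta\Big\|^2\lesssim\frac{q\|\delta\|_\infty^2}n .
$$

By Markov's inequality, with probability $1-O(h)$ we have $\|\Sigma\|\lesssim h^{-1}$ and the last norm is at most $h^{s+d/2}$. On this event, the middle term of (7) contributes $O(h^{s+(d+1)/2}\|\Sigma\|^{1/2})=O(h^{s+d/2})$ to $\hat\delta$. The Gaussian terms have covariance at most $C\sigma^2\Sigma/n$, which gives (6).

*Smooth inputs.* Let $\nu$ range over the $2d$ signed coordinate vectors. Partition $\mathbb Z^d$ into sets $\mathcal Z_\nu$ on which $\nu\cdot k=|k|_\infty$. For $\psi\in V_h$, put

$$
u_\nu=\chi(t-\tfrac12)e_\nu,\qquad
w_\nu=\chi(t-\tfrac12)\sum_{k\in\mathcal Z_\nu}\frac{\psi_k\,e_{k+\nu}}{1+|k|_\infty}.
$$

Then $\sum_\nu\langle\delta\nabla u_\nu,\nabla w_\nu\rangle=\langle\delta,\psi\rangle$. Also $\|\nabla w_\nu\|\lesssim\|\psi\|$ and $\|P_bw_\nu\|\lesssim\|\psi\|/h$.

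The inputs $P_bu_\nu$ are bounded in $L^2_tH_x^{s-1}$ and do not depend on $\psi$. Query each $n=\lceil(1+\sigma^2)h^{-2s-d-1}\rceil$ times, and call the average response $\bar Y_\nu$. Define

$$
\langle\hat\delta,\psi\rangle=\operatorname{Re}\sum_\nu\langle u_\nu-\bar Y_\nu,P_bw_\nu\rangle .
$$

By (4), the bias has norm $O(\|\delta\|_\infty\|\delta\|_{C^1})=O(h^{2s-7/3})=O(h^{s+d/2})$. The covariance is at most $C\sigma^2/(nh^2)$, which gives (6). ∎

## 4 Stability of the approximated solution operator

Noise satisfying (6) can have pointwise size $h^{s-1/2}$, so (3) alone loses a factor $h^{-1/2}$. In this section we show that its effect on the operator is only $h^s$, up to logarithms.

The reason is that a wave keeps little of its energy in any small cube. Sharper forms of the next lemma are known for eigenfunctions of smooth metrics (Christianson et al., 2015; Sogge, 2016). We give a direct proof that is uniform over $\mathcal A$. Let $E_j$ be the spectral projector of $\Lambda=L_a^{1/2}$ onto $[j-1,j)$, and put $F_j=j^{-1}\nabla E_j$. Then $\|F_j\|\lesssim1$.

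**Lemma 6.** *For $a\in\mathcal A$, $j\ge1$ and every axis-parallel cube $Q$ of side $h$, we have $\|1_QF_j\|\lesssim\sqrt h\,\log(2j)$.*

**Proof.** Let $\varphi=E_j\varphi$ be real with $\|\varphi\|=1$. Write $'$ for $\partial_1$, and write $|\cdot|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product in the remaining variables. It suffices to prove $\sup_{x_1}|\varphi'|\lesssim j\log(2j)$. Integrating the square of this bound over a slab containing $Q$, for each coordinate in turn, gives the lemma.

Put $m=1/a$. Since $\|(L_a-j^2)\varphi\|\le2j$ and $\|\nabla\varphi\|\lesssim j$, we have

$$
\|\Delta\varphi+j^2m\varphi\|\lesssim j,\qquad \|\varphi\|_{H^2}\lesssim j^2 .
$$

Take a smooth Littlewood–Paley decomposition in $x_1$ alone. Let $v$ be the piece of $\varphi$ with frequencies $\nu/2\le|k_1|\le2\nu$, where $\nu\ge1$ is dyadic. The commutator of this frequency cutoff with the Lipschitz function $m$ has norm $O(1/\nu)$. Thus $g=\Delta v+j^2mv$ satisfies $\|g\|\lesssim j+j^2/\nu$. Since $\|v'\|+\nu\|v\|\lesssim\min(\nu,j)$,

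$$
\|g\|\,(\|v'\|+\nu\|v\|)\lesssim j^2. \tag{8}
$$

Define $\mathcal E(x_1)=|v'|^2-|\nabla_\perp v|^2+j^2(mv,v)$. Its derivative is $2(g,v')+j^2(m'v,v)$. Both $\mathcal E$ and $\mathcal E'$ have $L^1$ norm $O(j^2)$, so $\sup|\mathcal E|\lesssim j^2$. The equation for $v$ also gives

$$
2|v'|^2=\mathcal E-(g,v)+\tfrac12(|v|^2)''.
$$

Convolve over $\mathbb R$ with $p(x)=\frac\tau2e^{-\tau|x|}$, where $\tau=c_1\nu$ and $c_1\le1$. As measures, $p''\le\tau^2p$, and the periodization of $p$ is $O(\nu)$. By (8),

$$
2\,p*|v'|^2\le Cj^2+\tfrac12\tau^2\,p*|v|^2 .
$$

The function $v$ is the convolution of $v'$ with a kernel of $L^1$ norm $O(1/\nu)$. By Cauchy–Schwarz, $\sup p*|v|^2\lesssim\nu^{-2}\sup p*|v'|^2$. For a small constant $c_1$, the last term is absorbed, and $\sup p*|v'|^2\lesssim j^2$.

The function $|v'|^2$ is a nonnegative trigonometric polynomial of degree at most $4\nu$. By Bernstein's inequality, it exceeds half its maximum on an interval of length $\gtrsim1/\nu$. Hence $\sup|v'|\lesssim j$.

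There are $O(\log(2j))$ pieces with $\nu\le j^2$. For the others, $\sup|v'|\lesssim\nu^{1/2}\|v'\|\lesssim\nu^{-1/2}j^2$, and these bounds sum to $O(j)$. ∎

We combine this estimate with matrix concentration. Black, Drogin and Hernández (2025) use matrix concentration in a related way for weak random potentials in the Anderson model.

**Lemma 7.** *Let $a\in\mathcal A$, let $h$ be small, and put $\ell=\log(1/h)$. If $\zeta\in V_h$ is centered Gaussian and satisfies (6), then with probability at least $1-h$,*

$$
\|\zeta\|_\infty\lesssim h^{s-1/2}\ell^{1/2},\qquad \|S_{a+\zeta}-S_a\|\lesssim h^s\ell^{5/2}.
$$

**Proof.** The pointwise variance of $\zeta$ is $O(h^{2s-1})$. Its supremum is at most twice its maximum on a grid of $O(h^{-d})$ points. A union bound proves the first estimate with probability $1-h/2$. On this event, $1/(2M)\le a+\zeta\le2M$.

*Spectral blocks.* Let $J=\lceil h^{-2s}\rceil$ and $i,j\le J$. For a cube $Q$ of side $h$, the Fourier coefficients of $1_Q$ have modulus $\gtrsim h^d$ when $|k|_\infty\le1/h$. For any vector field $\Psi\in L^2$, Parseval's identity in $y$ and Lemma 6 give

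$$
h^{2d}\sum_{|k|_\infty\le1/h}\|F_i^*(e_k\Psi)\|^2
\lesssim\int\|F_i^*(1_{Q+y}\Psi)\|^2dy
\lesssim h^{d+1}\ell^2\|\Psi\|^2 .
$$

With (6), this yields $\mathbb E\|F_i^*\zeta F_jv\|^2\lesssim h^{2s}\ell^2\|v\|^2$. The same holds with $i$ and $j$ exchanged. The ranks of $E_i$ and $E_j$ are $O(J^d)$, by min–max comparison with the Laplacian. Theorem 2 and a union bound show that, with probability $1-h/2$,

$$
\|E_iL_\zeta E_j\|\le ij\,\Gamma\quad\text{for all }i,j\le J,\qquad \Gamma=Ch^s\ell^{3/2}.
$$

Let $w$ be a bounded function supported in $[0,J)$, and put $w_j=\sup_{[j-1,j)}|w|$. Cauchy–Schwarz gives

$$
\|w(\Lambda)L_\zeta w(\Lambda)\|\le\Gamma\sum_jj^2w_j^2. \tag{9}
$$

*Resolvents.* Put $R_a(\omega)=(L_a+(1+i\omega)^2)^{-1}$. Extend inputs by zero in time and apply Plancherel's theorem with weight $e^{-t}$. Using conjugation symmetry,

$$
\|S_{a+\zeta}-S_a\|\le e\,\sup_{\omega\ge0}\|R_{a+\zeta}(\omega)-R_a(\omega)\| .
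$$

For $\lambda\ge0$, we have $|\lambda^2+(1+i\omega)^2|=\langle\omega+\lambda\rangle\langle\omega-\lambda\rangle$. Both resolvents thus have norm at most $1/\langle\omega\rangle$. If $\Gamma\ell\langle\omega\rangle\ge c_2$, their difference is $O(\Gamma\ell)$, as required. Assume now that $\Gamma\ell\langle\omega\rangle<c_2$, with $c_2$ a small constant. Then $J\ge2\langle\omega\rangle$. Write $R=R_a(\omega)$.

Split the spectrum of $\Lambda$ at $J$. For the lower part of $R$, the sum in (9) is $O(\sum_j\langle\omega-j\rangle^{-2})=O(1)$. We have $\|\nabla R\|\lesssim1$, and $\nabla R$ has norm $O(1/J)$ on the upper part. Hence

$$
\|RL_\zeta R\|\lesssim\Gamma+\|\zeta\|_\infty/J\lesssim\Gamma. \tag{10}
$$

For $B=|R|^{1/2}L_\zeta|R|^{1/2}$, split instead at $2\langle\omega\rangle$. The sum in (9) is now $O(\langle\omega\rangle\ell)$. The operator $\nabla|R|^{1/2}$ has norm $O(\langle\omega\rangle^{1/2})$, and norm $O(1)$ on the upper part. Therefore

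$$
\|B\|\lesssim\Gamma\ell\langle\omega\rangle+\|\zeta\|_\infty\langle\omega\rangle^{1/2}.
$$

Since $\langle\omega\rangle\le h^{-s}$, this gives $\|B\|\le\frac12$ for small $c_2$ and $h$. Write $R=|R|^{1/2}U|R|^{1/2}$ with $U$ unitary. Then

$$
R_{a+\zeta}=|R|^{1/2}U(\mathrm{Id}+BU)^{-1}|R|^{1/2}.
$$

The first two terms of the Neumann series are $R-RL_\zeta R$. The rest has norm at most

$$
2\|R\|\|B\|^2\lesssim\Gamma^2\ell^2\langle\omega\rangle+\|\zeta\|_\infty^2\lesssim\Gamma\ell .
$$

Together with (10), this proves the lemma. ∎

Applying Lemmas 5 and 7 at successively finer scales gives the upper bounds.

**Theorem 8.** *For small $\varepsilon$,*

$$
N_0(\varepsilon)\lesssim(1+\sigma^2)\,\varepsilon^{-2-d/s}\log^8(1/\varepsilon),
$$

$$
N_r(\varepsilon)\lesssim(1+\sigma^2)\,\varepsilon^{-2-(d+1)/s}\log^8(1/\varepsilon)\qquad(0\le r\le s-1).
$$

**Proof.** *One stage.* Fix an even $\phi\in C_c^\infty((-1,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ near 0. Let $\mathcal V$ be the Fourier multiplier $\phi(hk)$. Then $\mathcal V\Pi=\mathcal V$, and $\|\delta-\mathcal V\delta\|_\infty\lesssim h^s\|\delta\|_{C^s}$.

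Given $b\in\mathcal A$ with $\|a-b\|_\infty\le(2h)^{s-2/3}$, apply Lemma 5 with fresh data and set $\tilde a=b+\mathcal V\hat\delta$. Since $\|\mathcal V\beta\|_\infty\lesssim h^{-d/2}\|\beta\|$,

$$
\|\tilde a-(a+\mathcal V\zeta)\|_\infty\lesssim h^s .
$$

The Gaussian function $\mathcal V\zeta$ satisfies (6). By Lemma 7 and (3), with probability $1-O(h)$,

$$
\|\tilde a-a\|_\infty\lesssim h^{s-1/2}\ell^{1/2},\qquad \|S_{\tilde a}-S_a\|\lesssim h^s\ell^{5/2}. \tag{11}
$$

Replace $b$ by the point nearest to $\tilde a$ in a fixed finite $h^s$-net of $\mathcal A$, in the uniform norm. For $h\le h_0$, with $h_0$ a small constant, the new $b$ satisfies $\|a-b\|_\infty\le h^{s-2/3}$. This is the hypothesis for scale $h/2$. We also take $h_0$ so small that the failure probabilities at scales $h_0,h_0/2,\dots$ sum to at most $1/6$.

*Initialization.* The set $\mathcal P$ of pairs in $\mathcal A^2$ at distance at least $h_0^{s-2/3}$ is compact in the uniform norm. If $S_a=S_b$, then (3) forces $L_{a-b}g=0$ for every smooth $g$, so $a=b$. By continuity and compactness, there are finitely many normalized smooth pairs $(f_l,g_l)$ and a constant $c_3>0$ with

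$$
\max_l|\langle(S_a-S_b)f_l,g_l\rangle|\ge c_3\quad\text{on }\mathcal P .
$$

With $O(1+\sigma^2)$ queries, we estimate every $\langle S_af_l,g_l\rangle$ within $c_3/4$ with probability $5/6$. Choose $b$ from a sufficiently fine finite net of $\mathcal A$ so that it matches the estimates within $c_3/2$. Then $(a,b)\notin\mathcal P$, and the first stage can begin.

*Output.* Stop at the first scale at which the second bound in (11) is at most $\varepsilon$. Return $S_{\tilde a}$, or zero if $\tilde a$ is not positive. At this scale $h^{-s}\lesssim\varepsilon^{-1}\log^{5/2}(1/\varepsilon)$. The costs of the stages grow geometrically, and $2+(d+1)/s<3$. Both bounds follow. ∎

## 5 Lower bounds for adaptive input design

In this section we show that neither exponent can be improved. The learner may use arbitrarily high frequencies, at which linearizing in the coefficient is not valid. We therefore need an estimate that holds at every frequency. Put $\omega_0=h^{(d+1)/2-s}$, and for $\xi\in\mathbb Z^d\setminus\{0\}$ define

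$$
D_\xi(k)=\begin{cases}|\xi+k|-|\xi|,&|\xi|\le\omega_0,\\ k\cdot\xi/|\xi|,&|\xi|>\omega_0.\end{cases}
$$

**Lemma 9.** *Let $h$ be small and $a=1+\delta$, where $\delta$ is real and smooth with $\|\delta\|_{C^j}\lesssim h^{s-j}$ for $j\le3$. For $t\in[0,1]$ and $\xi\ne0$,*

$$
\|(W_a(t)-W_1(t))e_\xi\|^2\lesssim\sum_k\frac{|\delta_k|^2}{\langle D_\xi(k)\rangle^2}+h^{2s+d+1}.
$$

*For $\xi=0$ the left side vanishes.*

**Proof.** The last claim holds because $W_a(t)1=t$. Put $\omega=|\xi|$ and $u_0(t)=W_1(t)e_\xi=\omega^{-1}\sin(t\omega)e_\xi$.

*Case $\omega\le\omega_0$.* The difference equals

$$
-S_aL_\delta u_0=-S_1L_\delta u_0+S_aL_\delta S_1L_\delta u_0 .
$$

By (2), the last term is $O(h^{2s}(\omega+h^{-1}))=O(h^{s+(d+1)/2})$. The Fourier coefficient of the first term at $\xi+k$ has modulus at most

$$
|\delta_k|\,\Big|\int_0^t\sin((t-\tau)|\xi+k|)\sin(\tau\omega)\,d\tau\Big|\lesssim\frac{|\delta_k|}{\langle D_\xi(k)\rangle}.
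$$

*Case $\omega>\omega_0$.* We use geometric optics. With $e=\xi/\omega$ and $|t|\le1$, define

$$
\varphi(x,t)=\frac12\int_0^t\delta(x+\tau e)\,d\tau,\qquad
\Phi=e\cdot x+t+\varphi,\qquad
v(t)=\frac{e^{i\omega\Phi(t)}-e^{i\omega\Phi(-t)}}{2i\omega}.
$$

Then $|v-u_0|\le|\varphi(t)|+|\varphi(-t)|$ and $|\varphi_k|\lesssim|\delta_k|/\langle k\cdot e\rangle$. It remains to compare $v$ with $W_a(t)e_\xi$.

We have $P_ae^{i\omega\Phi}=\big(\omega^2(a|\nabla\Phi|^2-\Phi_t^2)+i\omega P_a\Phi\big)e^{i\omega\Phi}$. Since $\varphi_t-e\cdot\nabla\varphi=\delta/2$,

$$
a|\nabla\Phi|^2-\Phi_t^2=a|\nabla\varphi|^2+2\delta\,e\cdot\nabla\varphi-\varphi_t^2 .
$$

This expression has spatial $C^1$ norm $O(h^{2s-3})$, and $\|P_a\Phi\|_{C^1}\lesssim h^{s-3}$.

The derivative $e\cdot\nabla\Phi$ is at least $\frac12$ and has bounded gradient. One integration by parts gives $\|Ge^{i\omega\Phi}\|_{H^{-1}}\lesssim\|G\|_{C^1}/\omega$ for every $G\in C^1$. Also $v(0)=0$ and $v_t(0)=(1+\delta/2)e_\xi$. Consequently,

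$$
\sup_t\|P_av\|_{H^{-1}}+\|v_t(0)-e_\xi\|_{H^{-1}}\lesssim h^{2s-3}+h^{s-3}/\omega_0\lesssim h^{s+(d+1)/2},
$$

where the last step uses $s\ge d+4$. Since $W_a(t):H^{-1}\to L^2$ is bounded, $\|v(t)-W_a(t)e_\xi\|$ obeys the same bound. ∎

**Theorem 10.** *For every $r\ge0$ and small $\varepsilon$,*

$$
N_r(\varepsilon)\gtrsim\sigma^2\varepsilon^{-2-(d+\min(2r,1))/s}.
$$

*Moreover, estimating every $a\in\mathcal A$ within $\varepsilon$ in the uniform norm, with probability $2/3$, requires $n\gtrsim\sigma^2\varepsilon^{-2-(d+1)/s}$ pairs even when $r=0$.*

**Proof.** Choose a smooth radial function $\psi$ on $\mathbb R^{d-1}$, supported in the unit ball, with $\psi(0)=1$ and $\int\psi=0$. Choose $\chi_1\in C_c^\infty(-1,1)$ equal to 1 on $[-\frac12,\frac12]$. For a direction $\theta$, let $x_\perp$ be the component of $x$ orthogonal to $\theta$, and define the tube

$$
\delta^\theta(x)=c_0h^s\chi_1(x\cdot\theta)\,\psi(x_\perp/h),\qquad a^{\theta,y}=1+\delta^\theta(\cdot-y).
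$$

For a small constant $c_0$, all these coefficients lie in $\mathcal A$.

*Separation.* Apply Lemma 3 with $b=1$, the ray $y+t\theta$, $\alpha=\chi$ and $\omega=c_4h^{-s}$. The integral in (5) equals $c_0h^s$, and the error is $O(c_4h^s+h^{2s-2}/c_4)$. Taking $c_4$ and then $h$ small gives

$$
\|S_{a^{\theta,y}}-S_1\|\gtrsim h^s. \tag{12}
$$

*Information in one query.* Let $\theta$ and $y$ be independent and uniform. The Fourier transforms of $\chi_1$ and $\psi$ decay rapidly, and $\hat\psi(0)=0$. Hence

$$
|\delta_k^\theta|\lesssim h^{s+d}|k|\,\langle k\cdot\theta\rangle^{-1}\langle hk\rangle^{-d}.
$$

For $d\ge2$ and $k\ne0$, we have $\mathbb E_\theta\langle k\cdot\theta\rangle^{-2}\lesssim1/|k|$. Thus

$$
\mathbb E_\theta|\delta^\theta_k|^2\lesssim h^{2s+2d}|k|\,\langle hk\rangle^{-2d}. \tag{13}
$$

The level sets of $D_\xi$ are concentric spheres or parallel hyperplanes. A layer of unit thickness between them contains $O(K^{d-1})$ lattice points of a ball of radius $K\ge1$. Therefore

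$$
\sum_{|k|\le K}\langle D_\xi(k)\rangle^{-2}\lesssim K^{d-1}. \tag{14}
$$

Summing over dyadic $K$, (13) and (14) bound the mean of the sum in Lemma 9 by $O(h^{2s+d})$.

When $|\xi|\le1/h$, the bound improves. The terms with $|k|\le4|\xi|$ contribute $O(h^{2s+2d}|\xi|^d)$. The other terms have $D_\xi(k)\ge|k|/2$ and contribute $O(h^{2s+d+1})$. So for all $\xi$,

$$
\mathbb E_\theta\|(W_{a^{\theta,0}}(t)-W_1(t))e_\xi\|^2\lesssim h^{2s+d}\min(1,h|\xi|).
$$

Translating the coefficient conjugates $W_a(t)$ by a translation. Averaging over $y$ therefore removes all cross terms between Fourier modes:

$$
\mathbb E_y\|(W_{a^{\theta,y}}(t)-W_1(t))g\|^2=\sum_\xi|g_\xi|^2\,\|(W_{a^{\theta,0}}(t)-W_1(t))e_\xi\|^2 .
$$

Duhamel's formula and Cauchy–Schwarz in time now give, for every fixed input,

$$
\mathbb E_{\theta,y}\|(S_{a^{\theta,y}}-S_1)f\|^2\lesssim h^{2s+d+\min(2r,1)}\|f\|^2_{L^2_tH^r_x}. \tag{15}
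$$

*Testing.* Let $\mathbb P_a$ be the law of the whole interaction. The Cameron–Martin formula and the chain rule give

$$
\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_a)=\frac1{2\sigma^2}\sum_{i=1}^n\mathbb E_1\|(S_a-S_1)f_i\|^2 .
$$

The law of the inputs under $\mathbb P_1$ does not depend on $(\theta,y)$. By (15), some tube has divergence $O(n\sigma^{-2}h^{2s+d+\min(2r,1)})$.

Choose $h\asymp\varepsilon^{1/s}$ so that the distance in (12) exceeds $2\varepsilon$. A successful learner forces total variation distance at least $1/3$ between the two laws. By Pinsker's inequality, the divergence is at least $2/9$. This proves the first claim.

For the second claim, replace the tube by a bump $\delta=c_0h^s\psi_0(x/h)$, with $\psi_0\in C_c^\infty(\mathbb R^d)$ and $\psi_0(0)=1$. Its uniform norm is at least $c_0h^s$, and $|\delta_k|\lesssim h^{s+d}\langle hk\rangle^{-d}$. By (14), Lemma 9 gives the bound $O(h^{2s+d+1})$ at every frequency. Average over translations and repeat the testing argument. ∎

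Table 1 compares the three tasks.

| Target | Inputs | Lower bound | Upper bound |
|---|---|---|---|
| $S_a$, operator norm | $r=0$ | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-2-d/s}\log^8(1/\varepsilon)$ |
| $S_a$, operator norm | $\frac12\le r\le s-1$ | $\varepsilon^{-2-(d+1)/s}$ | $\varepsilon^{-2-(d+1)/s}\log^8(1/\varepsilon)$ |
| $a$, uniform norm | $r=0$ | $\varepsilon^{-2-(d+1)/s}$ | not studied |

*Table 1: Number of pairs at a fixed noise level, up to constants.*

## 6 Conclusion

We determined the minimax exponent for learning the solution operator of a smooth scalar wave equation from noisy data in every dimension $d\ge2$. Wave packets launched along estimated rays attain it. Inputs with a fixed mean-square bound in $H^{1/2}$, including samples from a fixed smooth Gaussian process, cost an extra factor $\varepsilon^{-1/s}$, up to logarithms. The results concern sample size, and we make no claim about running time. Future work includes the logarithmic gap, a matching upper bound for $0<r<\frac12$, one space dimension, and coefficients that are rougher, anisotropic or time-dependent.
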